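# A short convergence proof for inexact proximal Newton steps via self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit iSCOPT, the inexact proximal Newton method of Kyrillidis, Karimi Mahabadi, Tran-Dinh and Cevher (2014) for minimizing a self-concordant function plus a convex regularizer. We derive its global descent guarantee and its local quadratic rates from one elementary inequality for the computed points. The argument needs no exact subproblem solution, subgradient, proximal operator or dual norm. The global guarantee is obtained exactly as originally stated. In the local guarantees, the coefficient $14$ improves to $2.4$. The original additive error $\sqrt{2\epsilon}$, however, is false for general $\epsilon$-accurate solves. We prove that the optimal errors are $2\sqrt{2\epsilon}$ for full steps and $3\sqrt{2\epsilon}$ for damped steps.

## Introduction

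Objectives with a $\log\det$ term are common in high-dimensional statistics. For example, Rothman (2012) estimates a sparse covariance matrix from the sample covariance $\widehat\Sigma$ through a problem of the form

$$
\min_{\Theta\succ0}\Big\{-\log\det\Theta+\frac1{2\rho}\|\Theta-\widehat\Sigma\|_F^2+\frac\lambda\rho\|\Theta\|_1\Big\},\qquad \rho,\lambda>0. \tag{1}
$$

The smooth part is self-concordant, but its gradient is not globally Lipschitz. Tran-Dinh, Kyrillidis and Cevher (2015) analyze proximal Newton steps for such objectives when each subproblem is solved exactly. Kyrillidis et al. (2014), henceforth KKTC, allow an error $\epsilon$ in the subproblem's objective value. Their main result has a global part, a guaranteed decrease at each damped step (their Theorem 2), and a local part, quadratic contraction of the computed Newton decrement (their Theorems 3 and 4). The global part also appears as Lemma 4.3 of Tran-Dinh, Kyrillidis and Cevher (2014).

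These inexact analyses treat the computed point as a perturbation of the exact subproblem solution. Later works (Li, Andersen and Vandenberghe 2017; Liu et al. 2017; Tran-Dinh, Sun and Lu 2019) obtain cleaner estimates by requiring a small subgradient residual. That hypothesis is strictly stronger. For the model $\frac12\delta^2+|\delta|$ and small $\epsilon>0$, the point $\delta=\epsilon/2$ is $\epsilon$-optimal, yet its only subgradient exceeds $1$.

Here, we keep the weaker hypothesis and compare the computed points directly. Our contributions are as follows:

- $(i)$ We prove one inequality for an $\epsilon$-accurate solve. Applied once, it gives the global guarantee. Applied twice, it gives a single recursion that covers both full and damped steps.
- $(ii)$ We show on an instance of (1) that the local bounds printed in KKTC need correction, and that our additive errors cannot be reduced. We also give conditions under which the printed bound with coefficient $14$ holds unchanged.

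## Preliminaries

**Notation:** We write $\|v\|_x:=(v^T\nabla^2f(x)v)^{1/2}$, $\omega(t):=t-\ln(1+t)$ and $\omega_*(t):=-t-\ln(1-t)$. The Hessian is allowed to be singular.

**Definition 1** (Self-concordant functions). A closed convex function $f$, of class $C^3$ on its open domain, is self-concordant if each restriction $\varphi$ of $f$ to a line satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$.

We import only the following textbook facts (Nesterov and Nemirovskii 1994, Theorem 2.1.1; Nesterov 2004, Theorems 4.1.5, 4.1.6 and 4.1.8). If $x\in\operatorname{dom}f$ and $\|y-x\|_x\le r<1$, then $y\in\operatorname{dom}f$ and

$$
(1-r)^2\,\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-r)^{-2}\,\nabla^2f(x), \tag{2}
$$

$$
f(y)\le f(x)+\nabla f(x)^T(y-x)+\omega_*(r). \tag{3}
$$

Since $1-(1-r)^2\le(1-r)^{-2}-1$, the difference of the Hessians in (2) lies between $\pm\big((1-r)^{-2}-1\big)\nabla^2f(x)$. Equivalently, for all $u,v$,

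$$
\big|u^T\big(\nabla^2f(y)-\nabla^2f(x)\big)v\big|\le\big((1-r)^{-2}-1\big)\|u\|_x\|v\|_x. \tag{4}
$$

**Problem reformulation:** We minimize $F:=f+g$ over $\mathbb R^p$, where $f$ is self-concordant and $g$ is any proper convex function. Problem (1) has this form once the symmetric matrices are identified with $\mathbb R^p$.

## The algorithm in a nutshell

Given $x_i\in\operatorname{dom}F$, define the quadratic model

$$
U_i(y):=f(x_i)+\nabla f(x_i)^T(y-x_i)+\tfrac12\|y-x_i\|_{x_i}^2 .
$$

iSCOPT computes a point $\delta_i$ that minimizes $G_i:=U_i+g$ to accuracy $\epsilon\ge0$:

$$
G_i(\delta_i)\le G_i(y)+\epsilon\qquad\text{for all }y. \tag{5}
$$

It then sets $x_{i+1}:=x_i+\tau_i(\delta_i-x_i)$. We denote the computed Newton decrement and the error level by

$$
\varepsilon_i:=\|\delta_i-x_i\|_{x_i},\qquad \eta:=\sqrt{2\epsilon}.
$$

A *full step* has $\tau_i=1$. A *damped step*, defined for $\varepsilon_i\ge\eta$, has

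$$
\tau_i=\frac{\varepsilon_i-\eta}{\varepsilon_i(1+\varepsilon_i-\eta)}\in[0,1), \tag{6}
$$

which we read as $0$ when $\varepsilon_i=\eta$. Algorithm 1 of KKTC takes a damped step if $\varepsilon_i>3/40$ and a full step otherwise.

## Inexact solutions in (5)

KKTC obtain $\delta_i$ with FISTA (Beck and Teboulle 2009). We assume nothing about the inner solver beyond (5), and we use (5) only through the next lemma. All proofs are in the supplementary material at the end of this paper.

**Lemma 1.** *If $y\in\operatorname{dom}g$ and $s\ge\max\{\eta,\|y-\delta_i\|_{x_i}\}$, then*

$$
g(\delta_i)-g(y)\le\nabla U_i(\delta_i)^T(y-\delta_i)+\eta s. \tag{7}
$$

The proof tests (5) at one point of the segment from $\delta_i$ to $y$. This device is familiar: Lacoste-Julien and Jaggi (2015), for example, use it to bound the Frank–Wolfe gap by the objective gap. It is useful here because $\eta s$ is the error that a subgradient residual of size $\eta$ would produce, even though no such residual need exist.

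## Convergence of iSCOPT

The first statement is Theorem 2 of KKTC. It comes from Lemma 1 with $y=x_i$.

**Theorem 1** (Global convergence guarantee). *If $\varepsilon_i\ge\eta$, the damped step satisfies $x_{i+1}\in\operatorname{dom}F$ and $F(x_{i+1})\le F(x_i)-\xi(\tau_i)$, where*

$$
\xi(\tau_i):=-\omega_*(\tau_i\varepsilon_i)-\tau_i\Big(\epsilon-\tfrac12(\varepsilon_i-\eta)^2-\tfrac12\varepsilon_i^2\Big)=\omega(\varepsilon_i-\eta)\ge0 .
$$

*Thus, if every step is damped, $\{F(x_i)\}$ is non-increasing. If also $\{x:F(x)\le F(x_0)\}$ is bounded, then $\varepsilon_i\to\eta$.*

### Quadratic convergence rate of iSCOPT

For the local rate, we apply Lemma 1 to two consecutive subproblems, each tested at the other's computed point. When the two inequalities are added, $g$ cancels. This is an inexact form of the usual monotonicity argument; compare the full-step analysis of Li, Andersen and Vandenberghe (2017) under the residual hypothesis.

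**Lemma 2.** *If $\varepsilon_i<1$ and $\tau_i\in[0,1]$, then $x_{i+1}\in\operatorname{dom}F$ and*

$$
\varepsilon_{i+1}\le\eta+\frac1{1-\tau_i\varepsilon_i}\Big(\eta+(1-\tau_i)\varepsilon_i+\frac{\varepsilon_i^2}{1-\varepsilon_i}\Big). \tag{8}
$$

For $\epsilon=0$ and $\tau_i=1$, this is the classical bound $\varepsilon_i^2/(1-\varepsilon_i)^2$ (Nesterov 2004, Theorem 4.1.14), whose composite version is also known (Liu et al. 2017; Tran-Dinh, Sun and Lu 2019). Substituting the two step sizes gives the two local theorems. As in KKTC, we assume $\varepsilon_i\ge\eta$.

**Theorem 2** (Full step). *If $\eta\le\varepsilon_i<1$ and $\tau_i=1$, then*

$$
\varepsilon_{i+1}\le\frac{2}{(1-\varepsilon_i)^2}\,\varepsilon_i^2+2\eta .
$$

*In particular, $\varepsilon_{i+1}\le2.4\,\varepsilon_i^2+2\eta$ when $\varepsilon_i\le3/40$.*

**Theorem 3** (Damped step). *If $\eta\le\varepsilon_i<1$ and $\tau_i$ is given by (6), then*

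$$
\varepsilon_{i+1}\le\frac{2}{1-\varepsilon_i}\,\varepsilon_i^2+3\eta .
$$

*In particular, $\varepsilon_{i+1}\le2.4\,\varepsilon_i^2+3\eta$ when $\varepsilon_i\le3/20$.*

The full-step coefficient in KKTC is $4/\big((1-2\varepsilon_i)(1-8\varepsilon_i+8\varepsilon_i^2)\big)$. Ours is at most half of this wherever both factors in that denominator are positive.

For full steps with $\varepsilon_i\le3/40$ and damped steps with $\varepsilon_i\le3/20$, KKTC state that

$$
\varepsilon_{i+1}\le14\,\varepsilon_i^2+\sqrt{2\epsilon}. \tag{9}
$$

The next section shows that (9) can fail. On the same ranges, Theorems 2 and 3 imply (9) in either of the following cases:

- The error level satisfies $\eta\le5.8\,\varepsilon_i^2$, since $2.4+2\cdot5.8=14$. This condition holds at every damped step of KKTC's Algorithm 1 if $\epsilon\le5\cdot10^{-4}$. Their experiments use $\epsilon=10^{-8}$.
- The method is run with $\epsilon/9$ in place of $\epsilon$. For full steps, $\epsilon/4$ suffices.

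Table 1 compares the analyses. The arXiv version of KKTC refers to a supplement that it does not contain, so that column describes the route outlined in its text.

**Table 1:** Related local analyses. [1]: Tran-Dinh, Kyrillidis and Cevher (2014). [2]: Tran-Dinh, Sun and Lu (2019).

| | [1] | KKTC | [2] | This work |
|---|---|---|---|---|
| Inner accuracy | Objective gap | Objective gap | Residual | Objective gap |
| Quantity bounded | Distance to optimum | Computed decrement | Exact decrement | Computed decrement |
| Uses exact subproblem solution | Yes | Yes | Yes | No |
| Main tools | Scaled proximal map, growth bound | Growth bound | Scaled resolvent | Inequality (7) |

## Application to sparse covariance estimation

For problem (1), even the imported facts are elementary. The Hessian at $X$ is $\rho^{-1}I+X^{-1}\otimes X^{-1}$. Hence $\|Y-X\|_X\le r<1$ implies $\|X^{-1/2}(Y-X)X^{-1/2}\|_F\le r$, and so $(1-r)X\preceq Y\preceq(1+r)X$. Inverting and taking Kronecker squares gives (2). Integrating (2) twice along the segment gives (3).

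The smallest instance of (1) already determines the optimal additive errors.

**Proposition 1.** *Consider (1) for $1\times1$ matrices, with $\rho=\lambda=\widehat\Sigma=1$.*

*(a) For all small $\epsilon>0$, there are a full-step run and a damped-step run that satisfy (5) and $\eta\le\varepsilon_i=O(\eta)$ uniformly in $i$, with*

$$
\varepsilon_1=2\eta+O(\eta^2)\quad\text{(full steps)},\qquad \varepsilon_1=3\eta+O(\eta^2)\quad\text{(damped steps)}.
$$

*(b) For $\epsilon=0$, a damped step from $x_0=1+h$ gives $\varepsilon_1/\varepsilon_0^2\to1-\sqrt2/4$ as $h\downarrow0$.*

By (a), the factors $2$ and $3$ in front of $\eta$ cannot be lowered, whatever constant multiplies $\varepsilon_i^2$. In particular, (9) fails for both step sizes.

Part (b) concerns the explicit coefficient $\beta$ in Theorem 4 of KKTC, which is $O(\varepsilon_i)$ at $\epsilon=0$. With an additive term that vanishes with $\epsilon$, it would give a cubic rate, and (b) rules this out. Theorem 3 gives the order $\beta=O(1/(1-\varepsilon_i))$ that they also assert.

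## Discussion

Proposition 1(a) uses all the freedom that (5) allows. A particular inner solver may be more accurate than its stopping rule certifies, so the example does not contradict the experiments in KKTC.

The proof of Lemma 2 also allows the accuracy to vary between iterations. The first $\eta$ in (8) then belongs to solve $i+1$, and the second to solve $i$. Setting the first to zero shows that the full-step bound of KKTC is valid when its left side is the *exact* decrement at $x_{i+1}$. The extra $\eta$ in Theorem 2 is the cost of measuring that decrement inexactly.

## References

Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

Kyrillidis, A.; Karimi Mahabadi, R.; Tran-Dinh, Q.; and Cevher, V. 2014. Scalable sparse covariance estimation via self-concordance. *AAAI*. arXiv:1405.3263.

Lacoste-Julien, S., and Jaggi, M. 2015. On the global linear convergence of Frank–Wolfe optimization variants. *NIPS*.

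Li, J.; Andersen, M. S.; and Vandenberghe, L. 2017. Inexact proximal Newton methods for self-concordant functions. *Math. Methods Oper. Res.* 85.

Liu, X.; Hsieh, C.-J.; Lee, J. D.; and Sun, Y. 2017. An inexact subsampled proximal Newton-type method for large-scale machine learning. arXiv:1708.08552.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov, Y., and Nemirovskii, A. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Rothman, A. J. 2012. Positive definite estimators of large covariance matrices. *Biometrika* 99.

Tran-Dinh, Q.; Kyrillidis, A.; and Cevher, V. 2014. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.* 24. arXiv:1311.1756.

Tran-Dinh, Q.; Kyrillidis, A.; and Cevher, V. 2015. Composite self-concordant minimization. *J. Mach. Learn. Res.* 16. arXiv:1308.2867.

Tran-Dinh, Q.; Sun, T.; and Lu, S. 2019. Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms. *Math. Program.* 177. arXiv:1707.07403.

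## Supplementary material

Throughout, $d:=\delta_i-x_i$, $r:=\varepsilon_i$, $\tau:=\tau_i$ and $a:=r-\eta$. For the damped step, $\tau r=a/(1+a)$.

By (5), $\delta_i\in\operatorname{dom}g$. Hence $x_{i+1}\in\operatorname{dom}F$ whenever $\tau\in[0,1]$ and $\tau r<1$, which proves the domain claims in Theorem 1 and Lemma 2.

### Proof of Lemma 1

For $t\in(0,1]$, apply (5) at $\delta_i+t(y-\delta_i)$. Since $U_i$ is quadratic and $g$ is convex,

$$
-\tfrac12\eta^2\le t\big[\nabla U_i(\delta_i)^T(y-\delta_i)+g(y)-g(\delta_i)\big]+\tfrac12t^2s^2 .
$$

Divide by $t$. Take $t=\eta/s$ if $\eta>0$, and let $t\downarrow0$ if $\eta=0$. ∎

### Proof of Theorem 1

Since $\nabla U_i(\delta_i)^Td=\nabla f(x_i)^Td+r^2$, Lemma 1 with $y=x_i$ and $s=r$ reads

$$
\nabla f(x_i)^Td+g(\delta_i)-g(x_i)\le-ra .
$$

By (3), the convexity of $g$ and $\tau r=a/(1+a)$,

$$
F(x_i)-F(x_{i+1})\ge\tau ra-\omega_*(\tau r)=\omega(a).
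$$

The middle expression equals $\xi(\tau)$, because $\epsilon-\frac12a^2-\frac12r^2=-ra$.

Finally, a proper convex function is bounded below on bounded sets. A bounded level set therefore gives $\sum_i\omega(\varepsilon_i-\eta)<\infty$, so $\varepsilon_i\to\eta$. ∎

### Proof of Lemma 2

Put $\kappa:=1-\tau r\in(0,1]$, $u:=\delta_{i+1}-\delta_i$ and $s:=\|u\|_{x_{i+1}}$. By (2), $\|u\|_{x_i}\le s/\kappa$ and $\|d\|_{x_{i+1}}\le r/\kappa$. Thus

$$
\varepsilon_{i+1}=\|u+(1-\tau)d\|_{x_{i+1}}\le s+(1-\tau)r/\kappa,
$$

and it suffices to prove

$$
s\le\eta+\frac1\kappa\Big(\eta+\frac{r^2}{1-r}\Big). \tag{10}
$$

This is clear if $s\le\eta$. Otherwise, Lemma 1 applies to subproblem $i$ with $s/\kappa$ in place of $s$, and to subproblem $i+1$ with $s$:

$$
\begin{aligned}
g(\delta_i)-g(\delta_{i+1})&\le\nabla U_i(\delta_i)^Tu+\eta s/\kappa,\\
g(\delta_{i+1})-g(\delta_i)&\le-\nabla U_{i+1}(\delta_{i+1})^Tu+\eta s=-\nabla U_{i+1}(\delta_i)^Tu-s^2+\eta s .
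\end{aligned}
$$

Adding these, with $e:=\nabla U_{i+1}(\delta_i)-\nabla U_i(\delta_i)$, gives

$$
s^2\le\eta s+\eta s/\kappa-e^Tu. \tag{11}
$$

Write $H_t:=\nabla^2f(x_i+td)$. Then

$$
e=\nabla f(x_{i+1})-\nabla f(x_i)+(1-\tau)H_\tau d-H_0d=\int_0^1\big(H_{\min\{t,\tau\}}-H_0\big)d\;\mathrm dt .
$$

The point $x_i+\min\{t,\tau\}d$ is within local distance $tr$ of $x_i$, so (4) yields

$$
|e^Tu|\le r\,\|u\|_{x_i}\int_0^1\big((1-tr)^{-2}-1\big)\,\mathrm dt\le\frac{r^2}{1-r}\cdot\frac s\kappa .
$$

Insert this in (11) and divide by $s$ to obtain (10). ∎

### Proofs of Theorems 2 and 3

For $\tau=1$, inequality (8) and $\eta\le r$ give

$$
\varepsilon_{i+1}\le2\eta+\frac{\eta r}{1-r}+\frac{r^2}{(1-r)^2}\le2\eta+\frac{2r^2}{(1-r)^2}.
$$

For the damped step, $1/(1-\tau r)=1+a$ and

$$
(1+a)(\eta+r-\tau r)=(1+a)(\eta+r)-a=2\eta+r^2-\eta^2 .
$$

Since $a\le r$, inequality (8) gives

$$
\varepsilon_{i+1}\le3\eta+r^2+\frac{(1+r)r^2}{1-r}=3\eta+\frac{2r^2}{1-r}.
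$$

The numerical claims follow from $2(40/37)^2<2.4$ and $40/17<2.4$. ∎

### Proof of Proposition 1

Here $f(x)=-\ln x+\frac12(x-1)^2$, $g(x)=|x|$ and $f''(x)=1+x^{-2}$. For $y>0$,

$$
G_i'(y)=f''(x_i)\big(y-N(x_i)\big),\qquad N(x):=\frac{2x}{1+x^2}=1-\frac{(x-1)^2}{1+x^2}.
$$

So $N(x_i)>0$ minimizes the convex function $G_i$. Both points

$$
\delta_i=N(x_i)\pm\eta/\sqrt{f''(x_i)}
$$

have objective gap exactly $\epsilon$, provided they are positive.

(a) Let $h:=\eta/\sqrt2$ and $x_0:=1+3h$. If $|x_i-1|\le3h$, then $f''(x_i)=2+O(h)$ and $\delta_i=1\pm h+O(h^2)$. For small $h$, induction keeps all $x_i$ and $\delta_i$ within $3h$ of $1$. Hence (5) holds and $\varepsilon_i=O(\eta)$ uniformly in $i$.

Choose the plus sign at $i=0$, so that $\varepsilon_0=2\eta+O(\eta^2)\ge\eta$. For $i\ge1$, choose the sign that places $N(x_i)$ between $x_i$ and $\delta_i$, so that $\varepsilon_i\ge\eta$.

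A full step gives $x_1=1+h+O(h^2)$. A damped step has $\tau_0=\frac12+O(h)$ and gives $x_1=1+2h+O(h^2)$. In both cases $\delta_1=1-h+O(h^2)$. Multiplying $|\delta_1-x_1|$ by $\sqrt{f''(x_1)}=\sqrt2+O(h)$ gives the stated values of $\varepsilon_1$.

(b) Now $\delta_0=1-\frac12h^2+O(h^3)$, and both $\varepsilon_0$ and $1-\tau_0$ equal $\sqrt2h+O(h^2)$. Therefore

$$
x_1=\delta_0+(1-\tau_0)(x_0-\delta_0)=1+\big(\sqrt2-\tfrac12\big)h^2+O(h^3).
$$

Since $\delta_1=1+O(h^4)$, we get $\varepsilon_1=(2-\sqrt2/2)h^2+O(h^3)$. Dividing by $\varepsilon_0^2=2h^2+O(h^3)$ gives the limit. ∎
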